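# On the Exact Depth of In-Context Linear Regression with Task Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

How deep must a Transformer be to solve every linear regression task whose covariance has spectrum in $[1,\kappa]$? Gatmiry et al. (2024) gave a lower bound of $\Omega(\log\kappa)$ layers for attention-only models at constant accuracy. Their proof counts polynomial degree, so it does not apply to softmax, normalization or general MLPs. We prove an exact bound that allows all three, at any width and precision, provided the model commutes with sign changes of the $d$ features. The least worst-case error at depth $L$ is $1/T_{3^L-1}\big(\frac{\kappa+1}{\kappa-1}\big)$ if $d\ge 3^L$, where $T_m$ is the Chebyshev polynomial, and it is zero otherwise. The depth needed for error $\epsilon$ is therefore $\log_3\min\{d,\sqrt\kappa\log(1/\epsilon)\}+O(1)$. The same estimate holds for models that commute with permutations of the features. For attention-only models with linear or ReLU attention we need no symmetry, and the least error is $1/T_{(3^L-1)/2}\big(\frac{\kappa+1}{\kappa-1}\big)$. A single linear head beats both Chebyshev values with one extra layer. Finally, a looped linear head with diagonal weights needs $\Theta(\sqrt\kappa)$ loops, and a constant gain on its skip connection restores logarithmic depth.

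## 1 Introduction

Linear regression is a standard test case for in-context learning (Garg et al., 2022). An attention layer can perform a gradient step (von Oswald et al., 2023), and a stack of layers can run much faster Newton-type iterations (Fu et al., 2023; Vladymyrov et al., 2024). Less is known about what a stack of given depth cannot do.

Gatmiry et al. (2024) studied this question for a model that must handle all covariances with eigenvalues in $[1,\kappa]$. Their main theorem says that unrestricted attention needs $\Omega(\log\kappa)$ layers to reach constant error. The proof rescales one instance and treats the prediction as a polynomial in the scale. It leaves open the constant and the dependence on the accuracy. Moreover, its hard instances differ only by a scalar, so a model that can divide solves them at once. Softmax and normalization both divide, which leads to the question of this paper:

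*Is depth still necessary when attention and token-wise maps may be arbitrarily nonlinear, and exactly how many layers are needed?*

We answer it for models that respect a symmetry of the task. Our contributions are as follows.

- **A lower bound for arbitrary nonlinearities.** We construct one context on which no symmetric Transformer of depth $L$ can distinguish a certain query from its negative (Theorem 1). Width, heads, weight magnitudes and precision are unrestricted.
- **An exact matching upper bound.** We attain this bound, and we show that the error drops to zero as soon as $3^L>d$ (Theorem 2). This determines the optimal depth as an integer (Corollary 1).
- **The exact error without symmetry.** For linear or ReLU attention with arbitrary weights, we replace $\Omega(\log\kappa)$ by the exact minimax error (Theorem 3). It follows that the $O(\log\kappa+\log\log(1/\epsilon))$ depth of Vladymyrov et al. (2024) is optimal in both terms.
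- **Small and looped models.** One linear head of width $2d+1$ is within one layer of both Chebyshev bounds (Theorem 4). Sharing diagonal weights across layers increases the depth exponentially, unless the skip connection has a gain (Theorem 5).

### 1.1 Related work

**Transformers as regression solvers.** Fu et al. (2023) and Giannou et al. (2024) implement Newton's iteration with attention. Vladymyrov et al. (2024) prove the depth bound quoted above for the GD++ update of von Oswald et al. (2023), and Lutz et al. (2025) extend it to matrix completion. Our constructions of width $d+1$ are GD++ with particular step sizes. Accelerating Newton's iteration by composing Chebyshev polynomials goes back to Pan and Schreiber (1991).

**Depth lower bounds.** That a linear attention layer at most triples the degree is used by Gatmiry et al. (2024). The preprint arXiv:2612.06913 proves this for any width and head count, and matches it for exact representation of polynomial targets. The linear case of our Theorem 3 refines the same count. Ye et al. (2025) find a capacity of $3^L$ for graph connectivity, for ReLU attention with nonnegative weights and no MLP. Their notion of a range that triples at each layer is the closest precedent for Theorem 1. Young (2026) gives a Chebyshev lower bound for Transformer neural processes, in a setting where the degree grows linearly with depth.

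**Symmetric computation.** Chen et al. (2024) show that polynomial size lower bounds for general multilayer encoders would imply major new circuit lower bounds. Imposing symmetry is an established way around such barriers (Dawar and Wilsenach, 2020; see also arXiv:2612.30403). Our hard instance combines two classical ideas: hiding a global sign behind local symmetries (Cai et al., 1992), and the Chebyshev worst case for Krylov methods (Nemirovsky, 1992).

## 2 Preliminaries

### 2.1 In-context Linear Regression

An instance consists of inputs $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, labels $y=X^\top w$, and a query $x_q$. The target is $w^\top x_q$, and the covariance is $\Sigma=XX^\top$. We assume $n\ge 2d$ and depth $L\ge1$ throughout.

### 2.2 Task Diversity and Worst-Case Error

Fix $0<\alpha<\beta$ and let $\kappa=\beta/\alpha$. Let $\mathcal S_{\alpha,\beta}$ be the set of instances with $\alpha I\preceq\Sigma\preceq\beta I$ and $w,x_q\neq0$. The error of a model is

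$$\operatorname{err}(\mathrm{TF})=\sup_{\mathcal S_{\alpha,\beta}}\frac{|\mathrm{TF}(X,y,x_q)-w^\top x_q|}{\|w\|\,\|x_q\|}.$$

Write

$$s(\lambda)=\frac{\beta+\alpha-2\lambda}{\beta-\alpha},\qquad E_m=\frac1{T_m(s(0))},\qquad R_m(\lambda)=E_mT_m(s(\lambda)),\qquad m_t=\frac{3^t-1}2 .$$

Then $R_m(0)=1$ and $|R_m|\le E_m$ on $[\alpha,\beta]$. By Chebyshev's extremal theorem, every polynomial $p$ of degree at most $m$ with $p(0)=1$ satisfies $\max_{[\alpha,\beta]}|p|\ge E_m$. For $0<\epsilon<1$, we have $E_m\le\epsilon$ exactly when

$$m\ \ge\ \nu:=\frac{\operatorname{arccosh}(1/\epsilon)}{\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}} .$$

For $\kappa\ge2$ and $\epsilon\le1/2$, we have $\nu=\Theta(\sqrt\kappa\log(1/\epsilon))$.

### 2.3 Transformer Models

As in Gatmiry et al. (2024), every token attends to the $n$ context tokens, no token attends to the query, and there are no positional encodings.

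**Attention-only Transformers.** The columns of $Z^{(0)}$ are the images of $(x_i,y_i)$ and $(x_q,0)$ under a linear embedding of any width. With $M=\operatorname{diag}(I_n,0)$, a layer is

$$Z^{(t+1)}=G_tZ^{(t)}-\sum_\ell P_{t,\ell}\,Z^{(t)}M\,\sigma\big(Z^{(t)\top}Q_{t,\ell}Z^{(t)}\big).\tag{1}$$

Here $\ell$ indexes the heads, $\sigma$ is the identity or ReLU, and all matrices are arbitrary. The prediction is a linear function of the last column of $Z^{(L)}$.

The *basic model* has the identity embedding, one head and $G_t=I$, and it predicts $-Z^{(L)}_{d+1,n+1}$. This is the unrestricted model of Gatmiry et al., with their factor $1/n$ absorbed into $P$.

**Symmetric Transformers.** A *state space* is a space $\mathbb R^{k_0}\times(\mathbb R^d)^{k_1}$, with any numbers of scalar and vector channels. An orthogonal $d\times d$ matrix acts on each vector channel and fixes the scalar channels.

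Fix orthonormal vectors $u_1,\dots,u_r\in\mathbb R^d$ and let $\tau_a=I-2u_au_a^\top$. A map between state spaces is *equivariant* if it commutes with every $\tau_a$, acting on all arguments at once. In particular, an equivariant real-valued map is invariant.

**Definition 1.** An *$r$-symmetric Transformer* of depth $L$ starts from $h_i^0=\iota(x_i,y_i)$ and $h_q^0=\iota_q(x_q)$. It updates every token, including the query, by

$$h_i^{t+1}=F_t\Big(h_i^t,\ \Big(\sum_{j=1}^nK_{t,\ell}(h_i^t,h_j^t)\,V_{t,\ell}(h_j^t)\Big)_\ell\Big),\tag{2}$$

and it predicts $\psi(h_q^L)$. The maps $\iota,\iota_q,F_t,K_{t,\ell},V_{t,\ell},\psi$ are arbitrary equivariant maps between state spaces, with $K_{t,\ell}$ and $\psi$ real-valued.

No continuity is assumed. The definition includes two familiar families.

1. *Diagonal weights.* The basic model with diagonal $P_t,Q_t$ and any activation $\sigma$ is $d$-symmetric, with $u_a=e_a$. Nearly diagonal weights are what Vladymyrov et al. (2024) and Lutz et al. (2025) observe after training linear attention.
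2. *Standard blocks that treat all features alike.* Take a Transformer with softmax attention, LayerNorm and entrywise activations, whose internal spaces are state spaces. Suppose its affine maps commute with permutations of the $d$ features, so that a block between two vector channels has the form $aI+b\mathbf 1\mathbf 1^\top$. It is $\lfloor d/2\rfloor$-symmetric, with $u_a=(e_{2a-1}-e_{2a})/\sqrt2$. To write softmax as (2), let $K$ be the exponential of the score, append a constant channel to $V$, and let $F_t$ divide.

## 3 On the Role of Depth with Arbitrary Nonlinearities

### 3.1 Lower bound

The hard context is a chain in which each example links two consecutive directions. Only the first link has a nonzero label, and the query lies at the other end.

**Lemma 1 (An extremal chain).** For each $N\ge2$ there are an upper bidiagonal matrix $B\in\mathbb R^{N\times N}$ and a unit vector $w\in\mathbb R^N$ such that

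$$\alpha I\preceq BB^\top\preceq\beta I,\qquad B^\top w\in\mathbb Re_1,\qquad w_N=E_{N-1}.$$

**Theorem 1 (Lower bound for symmetric Transformers).** Fix $u_1,\dots,u_r$ with $r\ge3^L$. There are a context $(X,y)$ with $\alpha I\preceq\Sigma\preceq\beta I$ and unit regressor $w$, and a unit vector $x$ with $w^\top x=E_{3^L-1}$, such that

$$\mathrm{TF}(X,y,x)=\mathrm{TF}(X,y,-x)$$

for every $r$-symmetric Transformer of depth $L$. Consequently $\operatorname{err}(\mathrm{TF})\ge E_{3^L-1}$.

The proof is in Appendix A. Each link appears with both signs. A distant token gives the two copies equal attention, so their vector contributions cancel. After $L$ layers, the label can orient the first $m_L$ directions and the query can orient the last $m_L+1$. A chain with $2m_L+1=3^L$ directions keeps these two sets disjoint.

**Remark 3.1.** The two instances share their context. The bound therefore holds even if the equivariant maps are chosen after seeing $(X,y)$, for example with step sizes tuned to the spectrum of $\Sigma$.

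**Remark 3.2.** The symmetry hypothesis cannot simply be dropped. Without it, one layer of (2) can sum the entries of $x_jx_j^\top$ and $y_jx_j$ in $d^2+d$ scalar channels and then solve the normal equations.

### 3.2 Matching upper bound

**Theorem 2.** For every $d$ and $L$ there are Transformers of the form (2), with all maps equivariant under the full orthogonal group, that achieve the following.

1. Error at most $E_{3^L-1}$, using linear attention and a quadratic read-out.
2. Error zero if $d<3^L$, using the same layers and a different read-out.

The proof is in Appendix B. By Theorems 1 and 2, a $d$-symmetric model can reach error $\epsilon$ exactly when $3^L-1\ge\nu$ or $3^L-1\ge d$.

**Corollary 1 (Exact depth).** For $0<\epsilon<1$, the least depth of a $d$-symmetric Transformer with error at most $\epsilon$ is

$$\big\lceil\log_3\big(1+\min\{d,\nu\}\big)\big\rceil .$$

For models (2) that commute with feature permutations, the upper bound is unchanged and the lower bound holds with $\lfloor d/2\rfloor$ in place of $d$. These differ by at most one layer, and they agree when $\nu\le\lfloor d/2\rfloor$.

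## 4 On Unconstrained Weights, Single Heads and Looping

### 4.1 Attention-only Transformers with arbitrary weights

**Theorem 3.** For linear or ReLU attention and every $d\ge1$, the least error of a model (1) of depth $L$ is exactly $E_{m_L}$. Hence the least depth for error $\epsilon\in(0,1)$ is $\lceil\log_3(1+2\nu)\rceil$.

Moreover, for every such model and all nonzero $w,x_q$, there is an instance in $\mathcal S_{\alpha,\beta}$ with query $x_q$ and regressor $w$ or $-w$ on which the prediction is off by at least $E_{m_L}|w^\top x_q|$.

The last statement uses the relative error measure of Gatmiry et al. (2024). The proof is in Appendix C.

**Remark 4.1.** The ReLU case needs more than their degree count. From the second layer on, an unrestricted score can change sign as the input is rescaled, so the prediction is in general only piecewise polynomial in the scale. We use contexts on which ReLU attention is exactly linear. This step uses $n\ge2d$.

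### 4.2 One linear head is nearly optimal

The exact constructions above use $O(3^L)$ channels and heads. Much smaller models do almost as well.

**Theorem 4.** With linear attention and $G_t=I$:

1. There is a single-head model of width $2d+1$ and depth $L+1$ with error at most $E_{3^L}$.
2. There is a basic model of depth $L$, with diagonal weights, with error at most $\sqrt\kappa\,3^{-L}$.

Since $E_{3^L}<E_{3^L-1}$, the first model beats every depth-$L$ model covered by Theorem 1. In that regime, softmax, MLPs, normalization, heads and width together save at most one layer.

At $\epsilon=1/2$ we have $\nu>(\sqrt\kappa-1)/2$. So the optimal depth $L^*$ of the basic linear model satisfies

$$\log_3\sqrt\kappa<L^*\le\lceil\log_3(2\sqrt\kappa)\rceil,$$

which leaves at most two possible values.

### 4.3 Looped Transformers

Gatmiry et al. (2024) note that looping can reach logarithmic depth, citing the richer architecture of Fu et al. (2023). In the basic model with diagonal weights, it cannot.

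**Theorem 5.** Consider the basic linear model with diagonal $P,Q$ shared by all layers. The least number of loops giving error at most $1/2$ lies between $\sqrt\kappa/127$ and $100\lceil\sqrt\kappa\rceil$.

If the skip connection is changed to $G=\operatorname{diag}(3I_d,1)$, one choice of shared diagonal weights has error at most $\sqrt\kappa\,3^{-L}$ after $L$ loops, for every $L$.

Theorems 4 and 5 are proved in Appendix D.

## 5 Conclusion

Logarithmic depth remains necessary for task-diverse regression when a symmetric model is given arbitrary nonlinearities. Its optimal error is an explicit Chebyshev value until $3^L$ exceeds the dimension, and one linear head nearly attains that value. These are worst-case statements in exact arithmetic. They leave open narrow softmax models without symmetry, causal masks and positional encodings, and looped basic models with non-diagonal weights.

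## References

- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020.
- D. Fu, T.-Q. Chen, R. Jia, V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. arXiv:2310.17086, 2023.
- S. Garg, D. Tsipras, P. Liang, G. Valiant. What can Transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.
- K. Gatmiry, N. Saunshi, S. J. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.
- A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. D. Lee. How well can Transformers emulate in-context Newton's method? arXiv:2403.03183, 2024.
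- P. Lutz, A. Gangrade, H. Daneshmand, V. Saligrama. Linear Transformers implicitly discover unified numerical algorithms. arXiv:2509.19702, 2025.
- A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- V. Pan, R. Schreiber. An improved Newton iteration for the generalized inverse of a matrix, with applications. *SIAM J. Sci. Stat. Comput.*, 1991.
- M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge. Linear Transformers are versatile in-context learners. arXiv:2402.14180, 2024.
- J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.
- Q. Ye, D. Fu, R. Jia, V. Sharan. Transformers provably learn algorithmic solutions for graph connectivity, but only with the right data. arXiv:2510.19753, 2025.
- R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.
- *Lie generation and optimal-depth representation for unnormalized linear attention.* arXiv:2612.06913, 2026.
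- *The cost of symmetry: universality and hardness for permutation-invariant neural networks.* arXiv:2612.30403, 2026.

## Appendix A. Lower bound

### A.1 Proof of Lemma 1

Let $m=N-1$. Let $\alpha=\lambda_0<\dots<\lambda_m=\beta$ be the points where $R_m(\lambda_k)=(-1)^kE_m$. Lagrange interpolation gives, for $\deg p\le m$,

$$p(0)=\sum_kc_k\,p(\lambda_k),\qquad c_k=\prod_{j\ne k}\frac{\lambda_j}{\lambda_j-\lambda_k}.$$

The sign of $c_k$ is $(-1)^k$. Taking $p=R_m$ therefore gives $E_m\sum_k|c_k|=1$.

Put $\Lambda=\operatorname{diag}(\lambda_k)$, $\bar w_k=\sqrt{E_m|c_k|}$ and $\bar x_k=(-1)^k\bar w_k$. Both vectors have norm one. Taking $p(\lambda)=\lambda^j$ gives

$$\bar x^\top\bar w=E_m,\qquad \bar x^\top\Lambda^j\bar w=0\quad(1\le j\le m).$$

The vectors $\Lambda\bar w,\dots,\Lambda^N\bar w$ are independent, by the Vandermonde determinant. Apply Gram–Schmidt to them to get $q_1,\dots,q_N$. The vector $\bar x$ is orthogonal to $q_1,\dots,q_{N-1}$, so we may choose $q_N=\bar x$.

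Let $J$ and $w$ represent $\Lambda$ and $\bar w$ in this basis. Then $w_N=E_m$ and $Jw\in\mathbb Re_1$. The matrix $J$ is tridiagonal, because it is symmetric and $\Lambda q_a\in\operatorname{span}(q_1,\dots,q_{a+1})$ for $a<N$.

Cholesky factorization with the coordinates in reverse order gives $J=BB^\top$, with $B$ invertible and upper bidiagonal. Finally, $B^\top w=B^{-1}Jw\in\mathbb Re_1$, because $B^{-1}$ is upper triangular. ∎

### A.2 Proof of Theorem 1

**The instance.** Let $N=3^L$ and identify $\mathbb R^N$ with the span of $u_1,\dots,u_N$. Take $B$ and $w$ from Lemma 1, and let $b_i$ be column $i$ of $B$. Thus $b_1\in\mathbb Ru_1$. For $i\ge2$, we have $b_i\in\operatorname{span}(u_{i-1},u_i)$ and $w^\top b_i=0$.

For each $i\le N$, the context contains two tokens $(i,\pm)$ with inputs $\pm b_i/\sqrt2$. We call $i$ their *position*. The remaining tokens are *fillers*: an orthonormal basis of the orthogonal complement scaled by $\sqrt\alpha$, and $n-d-N\ge0$ zero vectors. Their labels are zero. The covariance is $BB^\top\oplus\alpha I$, as required.

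Let $x=u_N$, so that $w^\top x=E_{N-1}$. No token attends to the query, so we may process both queries $\pm x$ at once. We regard them as tokens $(N+1,\pm)$, which receive messages but send none.

**Supports.** Write $[k]=\{1,\dots,k\}$ and $\tau_S=\prod_{a\in S}\tau_a$. For a state $h$, let

$$\operatorname{supp}h=\{a\in[N]:\tau_ah\ne h\}.$$

This is the set of $a$ for which some vector channel of $h$ has a nonzero $u_a$-component. We use two facts. First, $\tau_Sh$ depends on $S$ only through $S\cap\operatorname{supp}h$. Second, the support of the value of an equivariant map lies in the union of the supports of its arguments.

Define the window of position $i$ at time $t$ by

$$W_t(i)=\{a\in[N]:\ i-1-m_t\le a\le i+m_t\}.$$

Fillers have empty windows. If $i>3^t=2m_t+1$, then $W_t(i)$ is disjoint from $[m_t]$.

**The invariant.** We prove the following for $0\le t\le L$.

- **(A)** The support of each token's state lies in the union of $[m_t]$ and its window.
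- **(B)** If $i>3^t$, then $h^t_{i,-}=\tau_{W_t(i)}\,h^t_{i,+}$.

At $t=0$, both follow from equivariance of the embeddings and the vanishing of the labels at positions $i\ge2$.

Assume both at time $t$. Write $m=m_t$, $m'=m_{t+1}=3m+1$, $W=W_t$ and $W'=W_{t+1}$, and omit the superscript $t$. Call positions $i,j$ *near* if $|i-j|\le2m+1$ and *far* otherwise. Fillers count as far from every token. By the definition of the windows,

$$\text{near}\ \Rightarrow\ W(j)\subseteq W'(i),\qquad\qquad\text{far}\ \Rightarrow\ W(i)\cap W(j)=\varnothing .$$

Fix a head $(K,V)$ and a receiving token with state $h$. Split its sum in (2) into $S_{\rm near}+S_{\rm far}$, according to the sender.

**Step 1: $\operatorname{supp}S_{\rm far}\subseteq[m']$.** Let $m'<a\le N$. By (A), only senders at positions $j$ with $a\in W(j)$ contribute a $u_a$-component. Such a position has $j\ge a-m>2m+1$. Hence (B) applies to $j$, and $W(j)\cap[m]=\varnothing$.

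If $j$ is far from the receiver, then $W(j)$ also misses the receiver's window. So $g=\tau_{W(j)}$ fixes $h$ and sends $h_{j,+}$ to $h_{j,-}$. Equivariance gives

$$K(h,h_{j,-})=K(h,h_{j,+}),\qquad V(h_{j,-})=g\,V(h_{j,+}).$$

Since $g$ negates $u_a$-components, those of the two senders cancel.

**Step 2: (A) holds at time $t+1$.** The supports of $h$ and $S_{\rm near}$ lie in the union of $[m]$ and the receiver's new window. Combine this with Step 1 for every head, and apply equivariance of $F_t$.

**Step 3: (B) holds at time $t+1$.** Let $i>3^{t+1}=6m+3$ and $g=\tau_{W'(i)}$. Recall that $W'(i)\cap[m']=\varnothing$. Superscripts $\pm$ below refer to the receivers $(i,\pm)$.

Every position $j$ near $i$, including $i$ itself, has $j>2m+1$, so (B) applies to it. Also $W(j)\subseteq W'(i)$, and $W'(i)\setminus W(j)$ misses $\operatorname{supp}h_{j,\pm}$ by (A). Thus $g$ exchanges $h_{j,+}$ and $h_{j,-}$. Reindexing the near senders and using equivariance gives

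$$S^-_{\rm near}=g\,S^+_{\rm near}.$$

Next, $\tau_{W(i)}$ exchanges $h_{i,+}$ and $h_{i,-}$. It fixes the state of every far sender, because $W(i)$ misses both $[m]$ and that sender's window. The two receivers therefore give each far sender the same weight, so $S^-_{\rm far}=S^+_{\rm far}$. By Step 1, $g$ fixes this state. Hence

$$S^-_{\rm far}=g\,S^+_{\rm far}.$$

Every argument of $F_t$ at $(i,-)$ is thus $g$ applied to the corresponding argument at $(i,+)$. This proves (B) at time $t+1$.

**Conclusion.** Since $N+1>3^L$, (B) applies to the two queries at time $L$. The read-out is invariant, so the two predictions are equal. The targets are $\pm E_{N-1}$, so one prediction is off by at least $E_{N-1}$. ∎

## Appendix B. Matching upper bound

**Lemma 2 (Krylov vectors).** There is a linear attention model (1), equivariant under the orthogonal group, in which after $t\le L$ layers every token $i$, including the query, stores

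$$\Sigma^kx_i\quad(0\le k\le m_t),\qquad w^\top\Sigma^kx_i\quad(1\le k\le m_t).$$

If a constant channel is added, then for $t\ge1$ every token can also store $w^\top\Sigma w$ and $\Sigma^kw$ for $1\le k\le m_t$.

*Proof.* Give each quantity its own channel, which is zero until it is written. Context tokens also store their label $w^\top x_j$. For $0\le a,b\le m_t$, a linear head computes

$$\sum_{j=1}^n\big\langle\Sigma^ax_j,\ \Sigma^{m_t}x_i\big\rangle\,\big(\Sigma^bx_j,\ w^\top\Sigma^bx_j\big)=\big(\Sigma^kx_i,\ w^\top\Sigma^kx_i\big),\qquad k=a+b+m_t+1.$$

This covers all $m_t<k\le3m_t+1=m_{t+1}$, with one head for each $k$.

With a constant channel, a first-layer head with score $y_j$ and value $(x_j,y_j)$ gives $(\Sigma w,\,w^\top\Sigma w)$. In later layers, use the displayed head with $\Sigma^{m_t}w$ in place of $\Sigma^{m_t}x_i$. ∎

**Proof of Theorem 2.** Apply Lemma 2 with the constant channel, and let $m=m_L$.

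*Part 1.* The inner products $\langle\Sigma^aw,\Sigma^bx_q\rangle$, for $1\le a\le m$ and $0\le b\le m$, give $w^\top\Sigma^kx_q$ for all $1\le k\le2m$. The polynomial $1-R_{2m}$ has no constant term. So a quadratic read-out can return $w^\top(I-R_{2m}(\Sigma))x_q$. Its error is at most $E_{2m}=E_{3^L-1}$.

*Part 2.* We show that the final query state determines the target. That state contains $2m+1=3^L>d$ vectors, which must be linearly dependent. A dependence can be chosen from the state alone, and it has the form

$$p(\Sigma)x_q=q(\Sigma)w,$$

where $p,q$ have degree at most $m$ and are not both zero. Since $\Sigma$ is invertible, we may divide $p$ and $q$ by their largest common power of the variable. Then their constant coefficients $p_0,q_0$ are not both zero.

If $q_0\neq0$, take the inner product with $x_q$:

$$q_0\,w^\top x_q=x_q^\top p(\Sigma)x_q-\sum_{k\ge1}q_k\,x_q^\top\Sigma^kw .$$

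If $q_0=0$, then $p_0\ne0$, and we take the inner product with $w$:

$$p_0\,w^\top x_q=\sum_{k\ge1}q_k\,w^\top\Sigma^kw-\sum_{k\ge1}p_k\,x_q^\top\Sigma^kw .$$

Both right-hand sides are determined by the state. Indeed, $w^\top\Sigma w$ is stored, $w^\top\Sigma^kw=\langle\Sigma w,\Sigma^{k-1}w\rangle$ for $k\ge2$, and the other terms are inner products of stored vectors.

Define $\psi$ to be the target on states that arise from $\mathcal S_{\alpha,\beta}$, and zero elsewhere. An orthogonal transformation of an instance transforms the state in the same way and preserves the target. So $\psi$ is invariant. ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** By the first part of Lemma 2, a linear read-out can return $w^\top(I-R_{m_L}(\Sigma))x_q$. For ReLU, the identity

$$\sigma(z)-\sigma(-z)=z\tag{3}$$

lets two heads simulate one linear head, as in Fu et al. (2023).

**Lower bound.** We may assume $w^\top x_q\ne0$. For $\lambda\in[\alpha,\beta]$, take the $2d$ inputs $\pm\sqrt{\lambda/2}\,e_a$, padded with zeros, so that $\Sigma=\lambda I$.

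The initial context states $z_j$ form a multiset invariant under negation. Whenever this holds, (3) gives, for ReLU and every vector $z$,

$$\sum_jz_j\,\sigma(z_j^\top Qz)=\tfrac12\sum_jz_jz_j^\top Qz .$$

Let $C_t=\sum_{j\le n}z_j^{(t)}z_j^{(t)\top}$, and let $c=1$ for linear attention and $c=1/2$ for ReLU. Layer $t$ then multiplies every token by the same matrix

$$A_t=G_t-c\sum_\ell P_{t,\ell}C_tQ_{t,\ell}.$$

This preserves invariance under negation, so the formula holds at every layer, and $C_{t+1}=A_tC_tA_t^\top$.

The matrix $C_0$ is $\lambda$ times a fixed matrix. By induction, $C_t$ and $A_t$ are polynomials in $\lambda$ of degree at most $3^t$, and $C_t$ vanishes at $\lambda=0$. The prediction is therefore a polynomial $p_w(\lambda)$ of degree at most $\sum_{t<L}3^t=m_L$, and $p_w(0)$ does not depend on $w$. So the polynomial

$$1-\frac{p_w(\lambda)-p_{-w}(\lambda)}{2\,w^\top x_q}$$

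equals one at zero. It has modulus at least $E_{m_L}$ at some $\lambda\in[\alpha,\beta]$. At that point,

$$|p_w(\lambda)-w^\top x_q|+|p_{-w}(\lambda)+w^\top x_q|\ \ge\ 2E_{m_L}|w^\top x_q|,$$

so one of the two regressors has the claimed error. Taking $w=x_q$ gives $\operatorname{err}(\mathrm{TF})\ge E_{m_L}$. ∎

## Appendix D. Single-head and Looped Transformers

### D.1 Proof of Theorem 4, part 1

View two vector channels as the real and imaginary parts of $\xi_i\in\mathbb C^d$, with $\xi_i=x_i$ initially. The remaining channel holds the label. Every layer uses $Q=\operatorname{diag}(I_{2d},0)$, so the score is $\operatorname{Re}(\xi_j^*\xi_i)$. For $t<L$, let $P_t$ multiply $\xi$ by a complex number $c_t$ and vanish on the label. This is a real linear map.

Suppose $\xi_i=f_t(\Sigma)x_i$ for all tokens, where $f_t$ is a complex polynomial and $f_0=1$. The score is then $x_j^\top|f_t|^2(\Sigma)x_i$. So the same form holds after the layer, with

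$$f_{t+1}=f_t\,\big(1-c_t\lambda|f_t|^2\big)\qquad(\lambda\in\mathbb R).$$

Define

$$\theta_t=T_{3^t}(s(0))>1,\qquad D_t(\lambda)=\theta_t-T_{3^t}(s(\lambda)),\qquad \zeta_t=\tfrac12\Big(3\theta_t+\mathrm i\sqrt{3(\theta_t^2-1)}\Big).$$

From $T_{3^{t+1}}=4T_{3^t}^3-3T_{3^t}$ we get

$$D_{t+1}=D_t\big(4D_t^2-12\theta_tD_t+12\theta_t^2-3\big)=4|\zeta_t|^2\,D_t\,|1-D_t/\zeta_t|^2 .$$

Set $\gamma_0=2/(\beta-\alpha)$, $\gamma_{t+1}=4|\zeta_t|^2\gamma_t$ and $c_t=\gamma_t/\zeta_t$. Comparing the two recursions shows by induction that $\gamma_t\lambda|f_t|^2=D_t$.

In the last layer take $P=\operatorname{diag}(0_{2d},\gamma_L/\theta_L)$. The negative of the query's label becomes

$$\frac{\gamma_L}{\theta_L}\,w^\top\Sigma\,|f_L|^2(\Sigma)\,x_q=w^\top\big(I-R_{3^L}(\Sigma)\big)x_q ,$$

which has error at most $E_{3^L}$. ∎

### D.2 A formula for scalar weights

**Lemma 3.** In width $d+1$ with linear attention, take $G_t=\operatorname{diag}(\gamma I,1)$, $P_t=\operatorname{diag}(a_tI,b_t)$ and $Q_t=\operatorname{diag}(I,0)$. The prediction is $w^\top(I-\rho_L(\Sigma))x_q$, where

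$$\rho_L(\lambda)=\prod_{t<L}(1-b_t\lambda_t),\qquad\lambda_0=\lambda,\qquad\lambda_{t+1}=\lambda_t(\gamma-a_t\lambda_t)^2 .$$

*Proof.* Let $f_0=1$ and $f_{t+1}=f_t(\gamma-a_t\lambda f_t^2)$, so that $\lambda_t=\lambda f_t^2$. Substituting into (1) shows by induction that, at time $t$, token $i$ has features $f_t(\Sigma)x_i$, a context token has label $w^\top\rho_t(\Sigma)x_i$, and the query has label $w^\top(\rho_t(\Sigma)-I)x_q$. ∎

**Proof of Theorem 4, part 2.** Write $\lambda=\beta\sin^2\phi$ with $\sin\phi\ge\kappa^{-1/2}$, and use

$$1-\tfrac43\sin^2\phi=\frac{\sin3\phi}{3\sin\phi}.$$

Take $\gamma=1$ and $a_t=b_t=4\cdot9^t/(3\beta)$. By induction,

$$\lambda_t=9^{-t}\beta\sin^2(3^t\phi),\qquad\rho_t=\frac{\sin(3^t\phi)}{3^t\sin\phi}.$$

Hence $|\rho_L|\le\sqrt\kappa\,3^{-L}$ on $[\alpha,\beta]$. ∎

### D.3 Proof of Theorem 5

**With a gain.** Take $\gamma=3$, $a_t=4/\beta$ and $b_t=4/(3\beta)$ in Lemma 3. Then $\lambda_t=\beta\sin^2(3^t\phi)$, and $\rho_L$ is the same as in the preceding proof.

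**Lower bound without a gain.** Use the inputs $\sqrt\lambda\,e_1,\dots,\sqrt\lambda\,e_d$, padded with zeros, with $x_q=e_1$ and $w=\delta e_1$. Since $P$ and $Q$ are diagonal, the other tokens always have score zero with token 1 and with the query. The computation is therefore one-dimensional.

All labels are $O(\delta)$, so the entry $Q_{d+1,d+1}$ changes the prediction by $O(\delta^3)$. Let $\delta\to0$ and apply Lemma 3 with $\gamma=1$, $a=P_{11}Q_{11}$ and $b=P_{d+1,d+1}Q_{11}$. Error at most $1/2$ forces $|\rho_L|\le1/2$ on $[\alpha,\beta]$, and in particular $b>0$. Rescale so that this interval is $[1,\kappa]$, and suppose that $\kappa\ge16000L^2$.

*Case 1: $|a|\kappa>132$.* On $[\kappa/12,\kappa]$ we have $\lambda_{t+1}\ge100\lambda_t$, and $\lambda_t/\lambda$ is nondecreasing in $\lambda$.

There is a $\lambda$ in this interval for which no $b\lambda_t$ lies in $(1/4,3)$. Indeed, if $b\lambda_t\in(1/4,3)$ at $\lambda=\kappa/12$, then $b\lambda_t>3$ at $\lambda=\kappa$. So $b\lambda_t=3$ somewhere in between. At that point the earlier terms are at most $3/100$ and the later ones exceed $3$.

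For such a $\lambda$, the terms $b\lambda_t\le1/4$ sum to less than $1/2$, so their factors in $\rho_L$ have product greater than $1/2$. Every other factor has modulus at least $2$. Hence $|\rho_L(\lambda)|>1/2$, a contradiction.

*Case 2: $|a|\kappa\le132$.* Let $\lambda^*=\kappa/(1000L)\ge1$. For $0<\lambda\le\lambda^*$ and $t\le L$, induction gives $\lambda/2\le\lambda_t\le2\lambda$. Indeed, each earlier step $j$ has $|a|\lambda_j\le0.264/L$, and

$$(1-0.264/L)^{2L}\ge0.736^2>\tfrac12,\qquad(1+0.264/L)^{2L}\le e^{0.528}<2 .$$

At $\lambda^*$, some factor of $\rho_L$ has modulus below one, so $b<4/\lambda^*=4000L/\kappa$. At $\lambda=1$ this gives

$$\sum_{t<L}b\lambda_t\le2bL<8000L^2/\kappa\le\tfrac12 .$$

Hence $\rho_L(1)>1/2$, again a contradiction.

Thus $\kappa<16000L^2$, and so $L>\sqrt\kappa/127$.

**Upper bound without a gain.** Let $k=\lceil\sqrt\kappa\rceil\ge2$, $L=100k$, $a=1/(5\beta)$ and $b=2ka$. Put $z_t=1/(a\lambda_t)$. Then $z_0\in[5,5\kappa]$, $\rho_L=\prod_{t<L}(1-2k/z_t)$, and

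$$z_{t+1}=z_t+2+\frac{3z_t-2}{(z_t-1)^2}\in[z_t+2,\ z_t+3].$$

If $z_0\ge2k$, all factors lie in $[0,1]$, and

$$\rho_L\le\exp\Big(-\frac{2kL}{5\kappa+3L}\Big)\le\exp\Big(-\frac{40k}{k+60}\Big)<\tfrac12 .$$

Now suppose $z_0<2k$. For $t<k$, the factor has modulus at most $\max\{1,2k/z_t\}\le k/(t+1)$. These factors contribute at most $k^k/k!\le e^k$. For $t\ge k$ we have $2k\le z_t\le5t$, so the remaining factors contribute at most

$$\exp\Big(-\frac{2k}5\sum_{t=k}^{L-1}\frac1t\Big)\le\exp\Big(-\frac{2k}5\ln100\Big)\le e^{-1.8k}.$$

Hence $|\rho_L|\le e^{-0.8k}<1/2$. ∎
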